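# FEDERATED ROBUST MATRIX COMPLETION AND PCA AT THE COMMUNICATION LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust low rank matrix completion (LRMC) and robust PCA recover a rank-$r$, $n\times d$ matrix from incomplete and corrupted entries. When its columns are spread over $L$ nodes, the recent Gen-AltGDmin-KLL algorithm reaches accuracy $\epsilon$ with *every* node uploading at least order $\kappa^2nr\log(1/\epsilon)$ real numbers, where $\kappa$ is the condition number. We give a polynomial-time protocol in which all nodes *together* upload $O(n(r+\min(L,\log N)))$ finite-precision numbers in $O((\log^*N)^2)$ rounds, where $N=\max(n,d)$. At high accuracy and with more rounds, the total becomes $(1+o(1))\,nr\log_2(1/\epsilon)$ bits. We prove that this is optimal, including the leading constant. For bounded coherence and $n\asymp d$, these guarantees need only $nr\,\mathrm{polylog}(n)$ observed entries. They allow an order-optimal fraction of outliers, chosen after the observed set is known. We also show that one-round protocols must pay an extra factor proportional to the coherence.

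## 1 INTRODUCTION

Video frames and user ratings often form low rank matrices in which some entries are missing and others are grossly wrong. When different devices hold different columns, the cost of recovery is often dominated by what the devices transmit. A device that already knew the column span would need about $nr\log_2(1/\epsilon)$ bits to describe it to a server. We show that essentially the same number of bits suffices when the data are scattered, incomplete and corrupted.

### 1.1 PROBLEM SETTING AND ASSUMPTIONS

The data are
$$Y=\Pi_\Phi(\Theta^*+S^*).$$
Here $\Theta^*\in\mathbb R^{n\times d}$ has rank $r$ and compact SVD $U^*\Sigma^*V^{*\top}$. The operator $\Pi_\Phi$ keeps the entries in the observed set $\Phi$. The outlier matrix $S^*$ has support $\Omega^*\subseteq\Phi$, and the remaining observed entries are called *clean*. Robust PCA is the fully observed case. We choose units so that $1/\kappa\le\sigma_r(\Theta^*)\le\sigma_1(\Theta^*)\le1$.

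**Notation.** The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Euclidean or operator, Frobenius, nuclear and entrywise $\ell_1$ norms. For an index set, $\Phi^j$ is its $j$-th row and $\Phi_k$ its $k$-th column. Let $N=\max(n,d)\ge2$, and let $\log^*$ be the iterated logarithm. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Incoherence).** The squared row norms of $U^*$ are at most $\rho/n$, and those of $V^*$ are at most $\rho/d$.

Thus $\rho/r\ge1$ bounds the usual coherence. The $\mu$-incoherence assumption of Anonymous (2027) implies Assumption 1 with $\rho=\kappa^2\mu^2r$.

**Assumption 2 (Bernoulli sampling).** After $\Theta^*$ is fixed, each index enters $\Phi$ independently with probability $p$.

**Assumption 3 (Outliers).** For all $j,k$, we have $|\Omega^{*j}|\le\alpha|\Phi^j|$ and $|\Omega^*_k|\le\alpha|\Phi_k|$. The matrix $S^*$ may depend arbitrarily on $\Theta^*$ and $\Phi$, but not on the protocol's coins.

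**Federation.** The columns are partitioned arbitrarily among $L\le d$ nodes. All parties know $n,d,r,p,\rho,\kappa$ and may share random coins. The server does not know $\Phi$. In a round, the server broadcasts and then any nodes may reply. The *upload* is the total number of bits sent by all nodes, including delimiters and labels identifying the sender and round. Local arithmetic is exact. The server must recover the span of $U^*$, and each node must recover its own columns of $\Theta^*$.

*Table 1: Orders of magnitude for $n=d$, constant $\mu,\kappa$, and $\epsilon\le1/n$. Upload is summed over all nodes. The first three rows count real numbers and use the rates tabulated by Anonymous (2027). The others count words of order $\log(1/\epsilon)$ bits.*

| Method | Total upload | Rounds | Samples | Outlier fraction |
|---|---|---|---|---|
| Federated FactGD | $Lnr^2\log\frac1\epsilon$ | $r\log\frac1\epsilon$ | $nr^2\log n$ | $1/(Lr^{3/2})$ |
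| PG-RMC at the server | $nr^2\log^2n\log^2\frac1\epsilon$ | $1$ | $nr^2\log^2n\log^2\frac1\epsilon$ | $1/r$ |
| Gen-AltGDmin-KLL | $Ln(r+L)\log\frac1\epsilon$ | $\log\frac1\epsilon$ | $nr^2\log n\log\frac1\epsilon$ | $1/r^{3/2}$ |
| **Corollary 2.1** | $n(r+\min(L,\log n))$ | $(\log^*n)^2$ | $nr\log^2n\log^4(2r)$ | $1/r$ |
| Lower bound (Theorem 2.3) | $nr$ | any | any | $0$ |

### 1.2 Related Work

The closest work is Anonymous (2027), whose Theorem 2.2 we improve. It extends federated AltGDmin (Abbasi & Vaswani, 2025) with quantile sketches, and uses sample splitting. It assumes
$$\alpha\le c\min\Big(\frac1{\kappa^8\mu^2r},\frac1{\kappa^3\mu^2r^{3/2}}\Big),\qquad p\min(n,d)\ge C\kappa^{10}\mu^2r^2\log N\log\frac1\epsilon. \tag{1}$$
Up to logarithmic factors in the sketch size, each node uploads $\kappa^2n(r+L)\log(1/\epsilon)$ scalars.

Centralized methods include convex relaxation (Candès et al., 2011; Chen et al., 2013), FactGD (Yi et al., 2016) and PG-RMC (Cherapanamjeri et al., 2017). Wang & Wei (2024) avoid sample splitting with a sample size cubic in $r$. Without outliers, Cai et al. (2026) give near-optimal nonconvex methods, and Hariri (2026) and Yan et al. (2026) attain the optimal sample size $\rho n\log n$ for square matrices. Sending even that many samples to the server costs a factor $(\rho/r)\log n$ more than $nr$ words.

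Mackey et al. (2015) and robust CUR (Cai et al., 2021) recover a matrix from random submatrices. We borrow this idea for initialization. Their methods process the selected rows or columns in full, which our budget does not allow.

Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of distributed regression using leverage scores. For general distributed PCA, Boutsidis et al. (2016) show that about $Lnr$ words are necessary and sufficient when delivering the answer to each node is charged separately. We bound the upload and the length of the common broadcast.

### 1.3 Contributions

We determine the high-accuracy upload cost of federated robust LRMC and PCA, including its leading constant. Under (1), with bounded $\mu$ and $\epsilon\le1/N$, our bound on the number of uploaded scalars improves on Gen-AltGDmin-KLL by a factor of order at least $L\kappa^2\log(1/\epsilon)$. The outlier and sampling requirements also improve; see Table 1.

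**Novelty.** Once the server has decoded a random block, recovery reduces to $n$ robust regressions in $r$ unknowns. Their equations are scattered over the nodes.

1. For each row we find $r$ equations that are likely to be clean and well conditioned. This takes $O(r)$ messages and $O(\log^*N)$ rounds, although the server does not know which equations exist.
2. We certify a proposed solution using only short messages.
3. We send digits in installments and certify each installment. If an equation turns out to be corrupted in its later digits, only one installment is lost. This gives the leading constant 1.

The first step adapts the sequential sampler of Hough et al. (2006), in its rejection form (Barthelmé et al., 2023). Its conditioning bound is analogous to one of Avron & Boutsidis (2013). Tower-growth schedules appear in Sağlam & Tardos (2013), and the third step is a form of classical iterative refinement.

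The block is decoded by the standard convex program. We use its guarantee only as a tool, and include a proof because we need stability and outliers that depend on $\Phi$. That proof uses perceptron covers (Zhang, 2002) and multiscale covering in the spirit of Srebro et al. (2010) and Foygel & Srebro (2011).

## 2 FEDERATED ROBUST LRMC AND PCA

### 2.1 More Notation and Definitions

For $n\times r$ matrices with orthonormal columns, let $\mathrm{SD}(U_1,U_2)=\|(I-U_1U_1^\top)U_2\|_F$. This is a metric on their spans. A *word* has $O(\log(N\kappa/\epsilon))$ bits. Put $\bar r=r+\min(L,\log N)$.

Let $C_1=4608$, let $C_0$ be a sufficiently large absolute constant, and set
$$D=C_0\rho\log N\log^2(2\rho),\qquad m=\lceil D/p\rceil,\qquad \nu^2=\frac{2\rho}m,\qquad \lambda=\frac{4C_1\nu^2}p .$$
Our standing conditions are
$$\alpha\le\frac1{768\,C_1\rho},\qquad p\min(n,d)\ge D. \tag{2}$$
They imply $m\le\min(n,d)$, $p\ge1/N$, $D\le pm\le2D$, and
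$$p/\nu^2\ge(C_0/2)\log N\log^2(2\rho). \tag{3}$$

Fix $0<\epsilon\le1/2$ and a number of installments $1\le T\le N$. The working precisions are
$$\delta=\frac\epsilon{200\kappa N^4},\qquad \delta_t=\delta^{t/T},\qquad \xi=\frac\delta{400N^3},\qquad \eta=\frac\xi{200\kappa N^4}.$$
Each node first clips its entries to $[-1,1]$ and rounds them to multiples of $\eta$. From now on $y_{jk}$ denotes the result. Clean entries satisfy $|y_{jk}-\Theta^*_{jk}|\le\eta$.

Finally, let $K=\lceil400\log N\rceil$, $K_1=16$ and $K_{i+1}=\min(\lfloor e^{K_i/4}\rfloor,K)$. The first index $q$ with $K_q=K$ satisfies $q=O(\log^*N)$.

### 2.2 Centralized step: the seed block

**Algorithm 1 (Initialization).**

1. The server announces independent uniform sets $\mathcal I\subseteq[n]$ and $\mathcal J\subseteq[d]$, each of size $m$.
2. The nodes upload the indices and values of their entries in $\Phi_0=\Phi\cap(\mathcal I\times\mathcal J)$.
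3. The server finds an $m\times m$ matrix $\hat\Theta_0$ that minimizes, to additive accuracy $\eta$,
$$\mathcal L(X)=\|X\|_*+\lambda\sum_{(j,k)\in\Phi_0}|X_{jk}-y_{jk}|.$$
4. It broadcasts the matrix $\hat V$ of the top $r$ right singular vectors of $\hat\Theta_0$, rounded to multiples of $\eta$.

For $k\in\mathcal J$, let $z_k\in\mathbb R^r$ be row $k$ of $\hat V/\sqrt p$.

### 2.3 Federated step: sample, refine and test

All $n$ rows are processed in parallel. Fix a row $j$, and write $\mathcal N=\Phi^j\cap\mathcal J$ and $y_k=y_{jk}$. We seek $x$ with $\langle z_k,x\rangle\approx y_k$ on the clean entries. The server broadcasts all accepted labels, received residuals and test outcomes, so every node can track the state.

**Basis.** Start with $\mathcal B=\emptyset$. Let $P$ always denote the orthogonal projector onto $\{z_k:k\in\mathcal B\}^\perp$. In phase $i=1,\dots,q$:

1. Let $\bar P$ be the current value of $P$. For each $k\in\mathcal N$, its owner sends $\mathrm{Poisson}(K_i\|\bar Pz_k\|^2)$ copies of the label $k$.
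2. The server reads these proposals in uniformly random order. It adds a proposed $k$ to $\mathcal B$ with probability $\|Pz_k\|^2/\|\bar Pz_k\|^2$, updating $P$ after each addition.

If $|\mathcal B|<r$ at the end, the basis is discarded. Otherwise let $Z_{\mathcal B}$ be the invertible matrix with rows $z_k^\top$, $k\in\mathcal B$.

**Refine$(\mathcal B,\hat x,t)$.** For each $k\in\mathcal B$, its owner clips $y_k-\langle z_k,\hat x\rangle$ to $[-3\delta_{t-1},3\delta_{t-1}]$. It rounds the result to a multiple of $\omega_t=\delta_t/(200N^3)$ and sends it. If $e$ is the received vector, the candidate is $x=\hat x+Z_{\mathcal B}^{-1}e$.

**Test$(x,t)$.** Call $k\in\mathcal N$ a *violator* if $|y_k-\langle z_k,x\rangle|>\delta_t/(4\sqrt N)$.

1. Each violator raises $\mathrm{Poisson}(\|z_k\|^2/T)$ flags. If there is any flag, reject and stop.
2. Each violator raises $\mathrm{Poisson}(K\|z_k\|^2)$ flags. Accept if and only if there are at most $K/10$.

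In each step, a node with flags sends a single count, capped at $K$. The other nodes stay silent. All random draws use fresh coins.

**Algorithm 2 (Federated recovery).** For each row, start with $\hat x=0$ and no stored basis. For $t=1,\dots,T$:

1. If a basis is stored, run Refine and Test with it. On acceptance, replace $\hat x$ by the candidate and go to the next $t$.
2. Otherwise perform a *search*. A *trial* consists of Basis, Refine and Test. Run batches of $K_1,K_2,\dots,K_q$ parallel trials, stopping after the first batch with an acceptance. Store the basis of the lowest-numbered accepted trial, and replace $\hat x$ by its candidate. Abort if every batch fails.

Let $\hat X\in\mathbb R^{n\times r}$ collect the final row estimates, and let $\hat U$ be its orthonormal QR factor, with rows $\hat u_j$. For each of its columns $k$, a node then computes locally
$$\hat b_k\in\arg\min_b\sum_{j\in\Phi_k}|y_{jk}-\langle\hat u_j,b\rangle|.$$
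Write $\hat B=[\hat b_1,\dots,\hat b_d]$.

### 2.4 Theoretical Guarantees

We begin with two consequences of the main theorem. Success and expected upload are understood as in Theorem 2.2.

**Corollary 2.1.** *Suppose that Assumptions 1–3 and (2) hold.*

*(i) If $p\ge D^2/(nr)$, the protocol with $T=1$ succeeds in $O((\log^*N)^2)$ rounds with an expected upload of $O(n\bar r)$ words.*

*(ii) Suppose that $N\to\infty$, $pnr/D^2\to\infty$, and $\log\kappa+(\bar r/r)\log N=o(\log(1/\epsilon))$. For a suitable $T$, the expected upload is at most*
$$(1+o(1))\,nr\log_2(1/\epsilon)\quad\text{bits}.$$
*No protocol achieves a smaller leading constant on all instances.*

**Theorem 2.2 (Main result).** *Suppose that Assumptions 1–3 and (2) hold, and run Algorithms 1 and 2 on any column partition. They use $O(T(\log^*N)^2)$ rounds. On an event of probability at least $1-N^{-5}$,*
$$\mathrm{SD}(\hat U,U^*)\le\epsilon\qquad\text{and}\qquad\|\hat U\hat B-\Theta^*\|_F\le\epsilon.$$
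*Conditionally on this event, the expected upload in bits, summed over all nodes, is at most*
$$\Big(1+\frac CT\Big)nr\log_2\frac\kappa\epsilon\;+\;CTn\bar r\log N\;+\;\frac{CD^2}p\log\frac{N\kappa}\epsilon. \tag{4}$$
*The expected broadcast length obeys the same bound. The expected computation is polynomial in $N$ and $\log(\kappa/\epsilon)$.*

**Theorem 2.3 (Lower bounds).** *Let $6r\le\rho\le\min(n,d)$ and $\epsilon\le1/(4\sqrt n)$, and put $H=(n-r)\log_2\frac1{4\epsilon\sqrt n}$. Say that a protocol succeeds if the server outputs $\hat U$ with $\mathrm{SD}(\hat U,U^*)\le\epsilon$. The following hold for every $p$, even when $S^*=0$.*

*(a) For every protocol, partition and $u>0$, there is an instance on which the probability of succeeding with an upload of at most $rH-u$ bits is at most $2^{1-u}$.*

*(b) Let $r\ge2$ and $\kappa\ge\sqrt{2\rho}$, and let each node hold one column. A one-round protocol that succeeds with probability at least $3/4$ on every instance has expected upload at least $\rho(H-2)/8$ on some instance.*

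Part (b) is tight up to logarithmic factors under (2). The nodes can upload all observed entries in the columns $\mathcal J$, which takes $O(nD)$ words, and the server can simulate the remaining steps. So one round costs about $\rho n$ words, while interaction brings the cost down to about $rn$.

**Comparisons: advantages and limitations.** Take $\rho=\kappa^2\mu^2r$ with $\mu$ bounded. Up to constants, (1) implies (2), and it also gives
$$D^2/p=O\big(nr\log N/\log(1/\epsilon)\big).$$
Thus the conclusion of Corollary 2.1(i) holds under the hypotheses of Anonymous (2027) whenever $\epsilon\le1/N$. Under those hypotheses, the sampling condition in (ii) follows from its accuracy condition.

Conditions (2) involve neither $\epsilon$ nor, for given $\rho$, the condition number. The outlier bound is order-optimal, because a fraction $O(1/\rho)$ suffices to flip the sign of an isolated $(n/\rho)\times(d/\rho)$ block. For square matrices, the sampling bound is within $O(\log^2(2\rho))$ of the necessary rate (Candès & Tao, 2010).

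We claim no gain in running time: the server solves an $m\times m$ convex program, which is small only when $p$ is large. The last term of (4) can dominate when $p<D^2/(nr)$. We do not know whether $\bar r$ can always be replaced by $r$. The protocol reveals individual entries and has no privacy guarantee.

## 3 PROOF OUTLINE

### 3.1 Centralized step

A random block inherits incoherence and has few outliers in each row and column (Lemma A.1). Since the outliers may depend on $\Phi$, we prove a sampling inequality that holds for all error matrices at once (Lemma B.3). It implies that $\mathcal L$ grows linearly away from the true block, up to rounding error. Hence $\hat V$ is accurate (Lemma A.2).

### 3.2 Federated step

In every row, the observed vectors $z_k$ are nearly isotropic. Their squared norms sum to about $r$, while those of the outliers sum to at most $0.01$ (Lemma A.3).

Basis simulates a continuous-time process whose projector satisfies $\mathbb EP_\tau\preceq e^{-\tau/2}I$. This inequality bounds the number of proposals, the number of phases and the chance of selecting an outlier (Lemma A.4).

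Test rarely accepts an inaccurate candidate, and rarely rejects one obtained from a clean, well-conditioned basis (Lemma A.5). A row therefore needs only $O(1)$ trials in expectation over all $T$ installments. It sends $T+O(1)$ residual vectors, each carrying a $1/T$ share of the digits (Lemma A.6). This gives the first term of (4).

## REFERENCES

A. A. Abbasi and N. Vaswani. Efficient federated low rank matrix completion. *IEEE Trans. Inf. Theory*, 2025.

Anonymous. Provably communication-efficient federated robust matrix completion and PCA. Under review for ICLR, 2027.

H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

S. Barthelmé, N. Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal point processes. *AISTATS*, 2023.

C. Boutsidis, D. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

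H. Cai, K. Hamm, L. Huang, and D. Needell. Robust CUR decomposition: Theory and imaging applications. *SIAM J. Imaging Sci.*, 2021.

J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

E. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.

Y. Cherapanamjeri, K. Gupta, and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.

R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

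E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 2006.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

L. Mackey, A. Talwalkar, and M. Jordan. Distributed matrix completion and robust factorization. *JMLR*, 2015.

M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

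T. Wang and K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446, 2024.

H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A PROVING THEOREM 2.2

Appendices A–C assume the hypotheses of Theorem 2.2. We use four standard facts.

**(F1) Matrix Chernoff** (Tropp, 2011; 2012). Let $X_i$ be positive semidefinite $r\times r$ matrices of norm at most $R$. Suppose they are independent, or sampled uniformly without replacement from a finite family. If $\mathbb E\sum X_i=I$, then $\Pr(\|\sum X_i-I\|>1/4)\le2re^{-1/(48R)}$.

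**(F2) Scalar Chernoff.** A binomial, hypergeometric or Poisson variable $X$ with mean $a$ satisfies $\Pr(X\ge2a)\le e^{-a/3}$ and $\Pr(X\le a/2)\le e^{-a/8}$. Also $\Pr(X\ge u)\le2^{-u}$ for $u\ge6a$.

**(F3) Perturbation.** Let $X$ have rank $r$ and left singular basis $U$. Let $\hat U$ have $r$ orthonormal columns whose span contains the columns of $\hat X$. Then $\mathrm{SD}(\hat U,U)\le\|\hat X-X\|_F/\sigma_r(X)$, as one sees by applying $I-\hat U\hat U^\top$ to $\hat X-X$. Moreover, $\|\hat U-UO\|_F\le\sqrt2\,\mathrm{SD}(\hat U,U)$ for some orthogonal $O$.

**(F4) Dimension reduction** (Johnson & Lindenstrauss, 1984). Given at most $2N$ unit vectors and $0<\beta<1$, some linear map into dimension $\lceil C\beta^{-2}\log N\rceil$ preserves all their inner products and squared norms to within $\beta$.

### A.1 Main Lemmas

Let $\Theta_0=\Theta^*_{\mathcal I,\mathcal J}$. Let $U,V$ be orthonormal bases of its column and row spaces, with rows $u_j,v_k$. Write $u_j^*$ for the rows of $U^*$. Put $s=1/(8\lambda)=pm/(64C_1\rho)$.

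**Lemma A.1 (Regularity).** *With probability at least $1-CN^{-8}$, the following hold.*

1. *$\Theta_0$ has rank $r$, and the rows of $U,V$ have norm at most $\nu$. Also $\sigma_r(\Theta_0)\ge1/(2N\kappa)$ and $\sigma_r(\Theta^*_{[n],\mathcal J})\ge\sqrt{m/(2d)}/\kappa$.*
2. *$|\Phi_0|\le2pm^2$. For all $j,k$, we have $|\Phi^j|\le2pd$, $|\Phi_k|\le2pn$, $|\Omega^{*j}\cap\mathcal J|\le s$ and $|\Omega_k^*\cap\mathcal I|\le s$.*
3. *For all $j\in[n]$, $\|p^{-1}\sum_{k\in\Phi^j\cap\mathcal J}v_kv_k^\top-I\|\le1/4$. For all $k\in[d]$, $\|p^{-1}\sum_{j\in\Phi_k}u_j^*u_j^{*\top}-I\|\le1/4$.*

**Lemma A.2 (Initialization).** *With probability at least $1-CN^{-8}$, the conclusions of Lemma A.1 hold and $\|\hat\Theta_0-\Theta_0\|_F\le8m^3\eta$.*

**Lemma A.3 (Row problems).** *On the event of Lemma A.2, there is $X^*\in\mathbb R^{n\times r}$ with the same span as $U^*$ and with $\sigma_r(X^*)\ge1/(\kappa\sqrt N)$, such that the following holds. For every $j$, row $j$ of $X^*$, denoted $x^*$, has norm at most $1$. With $\Gamma=\Omega^{*j}\cap\mathcal J$,*
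$$\tfrac12I\preceq\sum_{k\in\mathcal N}z_kz_k^\top\preceq\tfrac32I,\qquad \sum_{k\in\Gamma}\|z_k\|^2\le0.01,\qquad |y_k-\langle z_k,x^*\rangle|\le\xi\quad(k\in\mathcal N\setminus\Gamma). \tag{5}$$

The next three lemmas concern a fixed row with these properties. Probabilities refer to the fresh coins of Algorithm 2. Call $\mathcal B$ *good* if $|\mathcal B|=r$, $\mathcal B\cap\Gamma=\emptyset$ and $\|Z_{\mathcal B}^{-1}\|\le20N^2$. For a tested candidate, let $\phi$ be the sum of $\|z_k\|^2$ over its violators.

**Lemma A.4 (Basis).** *Basis sends $O(r)$ labels in expectation. It returns a good basis with probability at least $0.96$.*

**Lemma A.5 (Refine and Test).**

1. *If $\mathcal B$ is good and $\|\hat x-x^*\|\le\delta_{t-1}$, the candidate is rejected with probability at most $0.02/T$.*
2. *A candidate with $\phi\le1/5$ satisfies $\|x-x^*\|\le\delta_t$. A candidate with $\phi>1/5$ is accepted with probability at most $N^{-10}$.*
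3. *The expected number of flags in a test is at most $K$ if $\phi\le1/5$, and at most $2r+KT$ in all cases.*

An *error* is an abort or the acceptance of a candidate with $\phi>1/5$.

**Lemma A.6 (Cost of one row).** *An error occurs with probability at most $CN^{-9}$. Without an error, the final estimate satisfies $\|\hat x-x^*\|\le\delta$. The expected upload until termination or the first error is at most*
$$(1+C/T)\,r\log_2(1/\delta)+CT\bar r\log N.$$

### A.2 Proof of Theorem 2.2

Let $\mathcal E$ be the event that the conclusions of Lemma A.2 hold and no row makes an error. By a union bound, $\Pr(\mathcal E^c)\le CN^{-8}$. This is at most $N^{-5}$, since $N\ge D\ge C_0/4$.

*Subspace error.* On $\mathcal E$ we have $\|\hat X-X^*\|_F\le\sqrt N\delta$. Lemma A.3 and (F3) give $\mathrm{SD}(\hat U,U^*)\le N\kappa\delta\le\epsilon$.

*Column error.* Put $\xi'=2N\kappa\delta$. By (F3), some orthogonal $O$ satisfies $\|\hat U-U^*O\|_F+\eta\le\xi'$. Fix a column $\theta_k^*$ of $\Theta^*$, and let $b^*=(U^*O)^\top\theta_k^*$ and $e=\hat b_k-b^*$. Since $\|b^*\|\le1$, the clean residuals at $b^*$ are at most $\xi'$. Optimality of $\hat b_k$ and the triangle inequality give
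$$\sum_{j\in\Phi_k}|\langle\hat u_j,e\rangle|\le2\sum_{j\in\Omega_k^*}|\langle\hat u_j,e\rangle|+2n\xi'.$$

The rows of $\hat U$ have norm at most $\nu'=2\sqrt{\rho/n}\le2$. Lemma A.1 gives
$$\sum_{j\in\Phi_k}\hat u_j\hat u_j^\top\succeq(3p/4-2\xi')I\succeq(p/2)I.$$
So the left side of the optimality inequality is at least $p\|e\|/(2\nu')$. The first term on its right is at most $4\alpha pn\nu'\|e\|\le p\|e\|/(4\nu')$. Hence $\|e\|\le8n\nu'\xi'/p\le16N^2\xi'$. Summing over columns,
$$\|\hat U\hat B-\Theta^*\|_F\le17N^{5/2}\xi'\le\epsilon.$$

*Communication.* Algorithm 1 uploads $O(pm^2)=O(D^2/p)$ words. Add the bounds of Lemma A.6 over the $n$ rows, and use $\log_2(1/\delta)=\log_2(\kappa/\epsilon)+O(\log N)$. This bounds $\mathbb E[\text{upload}\cdot1_{\mathcal E}]$ by (4). Dividing by $\Pr(\mathcal E)$ changes only $C$, because $T\le N$.

The initial broadcast has $O(mr)=O(pm^2)$ words. Later broadcasts repeat some of the uploaded labels and residuals, and add $O(\log N)$ bits per test. So they satisfy the same bound.

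*Rounds and computation.* An installment takes $O(q^2)$ rounds. The seed program can be solved to accuracy $\eta$ in polynomial time by the ellipsoid method. The remaining operations are sampling, linear algebra and linear programming. ∎

### A.3 Proof of Corollary 2.1

Part (i) is (4) with $T=1$. For (ii), take
$$T=\min\Big(N,\Big\lceil\sqrt{r\log(1/\epsilon)/(\bar r\log N)}\Big\rceil\Big).$$
Then $T\to\infty$, and the last two terms of (4) are $o(nr\log(1/\epsilon))$.

For the converse, take $\rho\ge6r$. Condition (2) gives $r=o(n)$, so $rH=(1-o(1))nr\log_2(1/\epsilon)$. Apply Theorem 2.3(a) with $u=\sqrt{rH}$. On the resulting instance, the expected upload conditional on any success event of probability at least $1/2$ is at least $(1-2^{2-u})(rH-u)=(1-o(1))rH$. ∎

## B PROOFS OF THE LEMMAS FOR THE CENTRALIZED STEP

### B.1 Proof of Lemma A.1

Apply (F1), with $R=\rho/m$, to $(n/m)U_{\mathcal I}^{*\top}U_{\mathcal I}^*$ and $(d/m)V_{\mathcal J}^{*\top}V_{\mathcal J}^*$. Both are then at least $I/2$. Part 1 follows from $\Theta_0=U_{\mathcal I}^*\Sigma^*V_{\mathcal J}^{*\top}$, on taking $U=U_{\mathcal I}^*(U_{\mathcal I}^{*\top}U_{\mathcal I}^*)^{-1/2}$ and likewise for $V$.

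The bounds on observed counts follow from (F2). Now condition on $(\Phi,S^*)$ satisfying the row and column count bounds. Each outlier count in part 2 is hypergeometric, with mean at most $2\alpha pm\le s/6$. It exceeds $s$ with probability at most $2^{-s}$.

For part 3, condition instead on $\mathcal I,\mathcal J$ satisfying part 1. The mask is still Bernoulli, so (F1) applies with $R=\nu^2/p$ and with $R=\rho/(pn)$.

By (2) and (3), each of these $O(N)$ events fails with probability at most $N^{-10}$ when $C_0$ is large. ∎

### B.2 A uniform sampling inequality

Condition on $\mathcal I,\mathcal J$ satisfying Lemma A.1(1), and identify both sets with $[m]$. Then $U,V$ are fixed and $\Phi_0$ is Bernoulli$(p)$. Define
$$\mathcal R(\Delta)=\nu\min_{\Delta=\Delta_1+\Delta_2}\Big(\sum_j\|\mathrm{row}_j\Delta_1\|+\sum_k\|\mathrm{col}_k\Delta_2\|\Big),$$
$$\mathcal A(\Delta)=\min_{\Delta=BV^\top+UA^\top+M}\Big(\nu\sum_j\|b_j\|+\nu\sum_k\|a_k\|+\|M\|_*\Big),$$
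where $b_j,a_k$ are the rows of $B,A$. Factoring an optimal $M$ by its SVD gives
$$\Delta_{jk}=\langle b_j,v_k\rangle+\langle u_j,a_k\rangle+\langle f_j,g_k\rangle,\qquad \sum_j\|f_j\|^2=\sum_k\|g_k\|^2=\|M\|_*. \tag{6}$$

Let $\zeta=1/128$, and let $\theta_0$ be the largest power of two not exceeding $\zeta/\sqrt\rho$. Put
$$\gamma=(\theta_0/128)^2,\qquad\Lambda=\log_2(1/\gamma)=O(\log(2\rho)),\qquad\psi(x)=x\,1[x>\gamma].$$

For an integer $h\ge1$, let $\mathcal G_h$ consist of the matrices $G$ of the following form. There are sets $I',J'\subseteq[m]$ such that $G$ vanishes outside $I'\times([m]\setminus J')$. On that rectangle,
$$G_{jk}=\langle b_j,v_k/\nu\rangle+\langle u_j/\nu,a_k\rangle+\langle f_j,g_k\rangle,$$
for some vectors $b_j,a_k,f_j,g_k$ of norm at most $1$ that satisfy
$$\Lambda|I'|+|J'|+\sum_{k\notin J'}\psi(\|a_k\|^2+\|g_k\|^2)\le h.$$

**Lemma B.1.** *For $\theta_0\le\theta\le1$, the class $\mathcal G_h$ has an entrywise $\theta/4$-cover of log-cardinality at most $Ch\theta^{-2}\log N$.*

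*Proof.* Put $\beta=\theta/32$. Given vectors $x_i$ of norm at most $1$ and a target $a$, run the following perceptron procedure from $\tilde a=0$. While some $|\langle x_i,a-\tilde a\rangle|$ exceeds $\beta$, add $\pm\beta x_i$ to $\tilde a$, with the sign of that inner product. Each step decreases $\|a-\tilde a\|^2$ by at least $\beta^2$. So there are at most $\|a\|^2/\beta^2$ steps, and none if $\|a\|\le\beta$.

We now encode an approximation of $G$. Specifying $I',J'$ takes $O(h\log N)$ bits.

Run the procedure for each $b_j$ against the vectors $v_k/\nu$, and for each $a_k$ against the vectors $u_j/\nu$. Since $\sqrt\gamma\le\beta/4$, columns whose $\psi$-term vanishes need no steps. The total number of steps is therefore $O(h/\beta^2)$. Each step is specified by a sign and a pair $(j,k)$. This encodes the first two terms of $G_{jk}$, each to accuracy $\beta$.

For the third term, apply (F4) to the directions of the nonzero $f_j,g_k$, obtaining a map $Q$. Set $f_j'=Qf_j/2$ and $g_k'=2Qg_k$. Then
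$$\|f_j'\|\le1,\qquad\|g_k'\|\le4\|g_k\|,\qquad|\langle f_j',g_k'\rangle-\langle f_j,g_k\rangle|\le\beta.$$
Round each $f_j'$ to a fixed $\beta$-net of the unit ball. This adds error at most $4\beta$. It takes $O(|I'|\beta^{-2}\log N\log(3/\beta))$ bits, which is $O(h\beta^{-2}\log N)$ because $\log(3/\beta)\le\Lambda$.

Finally, run the procedure for each $g_k'$ against the rounded vectors. Columns whose $\psi$-term vanishes have $\|g_k'\|\le\beta$, so there are at most $16h/\beta^2$ steps in all. The total error is at most $8\beta=\theta/4$. ∎

**Lemma B.2.** *With probability at least $1-CN^{-10}$, for every $h$ and every $G\in\mathcal G_h$ with row set $I'$,*
$$\|G\|_F^2\le|I'|m\theta_0^2+\frac{72}p\|\Pi_{\Phi_0}G\|_1+\frac{Ch\Lambda\log N}p.$$

*Proof.* A fixed index set $E$ satisfies $\mathbb Ee^{-|E\cap\Phi_0|}\le e^{-p|E|/2}$. Hence $p|E|\le2|E\cap\Phi_0|+2u$, except with probability $e^{-u}$.

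For each $h$, each dyadic $\theta\in[\theta_0,1]$ and each $\tilde G$ in the corresponding cover, apply this to $E=\{|\tilde G_{jk}|\ge3\theta/4\}$ with $u=Ch\theta^{-2}\log N$. The covers do not depend on $\Phi_0$. For large $C$, the total failure probability is at most $\sum_{h,\theta}N^{-10h/\theta^2}\le CN^{-10}$.

If $\tilde G$ approximates $G$, then $\{|G_{jk}|\ge\theta\}\subseteq E\subseteq\{|G_{jk}|\ge\theta/2\}$. Therefore
$$\#\{|G_{jk}|\ge\theta\}\le\frac2p\,\#\{(j,k)\in\Phi_0:|G_{jk}|\ge\theta/2\}+\frac{Ch\log N}{p\theta^2}. \tag{7}$$
For $|x|\le3$, sums over the dyadic levels satisfy
$$x^2\le\theta_0^2+9\sum_\theta\theta^21[|x|\ge\theta],\qquad\sum_\theta\theta^21[|x|\ge\theta/2]\le4|x|.$$
Multiply (7) by $9\theta^2$ and sum over the at most $\Lambda$ levels. The claim follows because $G$ has at most $|I'|m$ nonzero entries, each of size at most $3$. ∎

**Lemma B.3.** *With probability at least $1-CN^{-10}$, every $m\times m$ matrix $\Delta$ satisfies*
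$$\mathcal R(\Delta)\le\tfrac18\mathcal A(\Delta)+\tfrac\lambda4\|\Pi_{\Phi_0}\Delta\|_1.$$

*Proof.* Assume the conclusions of Lemma B.2 and of its transposed version. Using (6), define
$$w_j=\nu\|b_j\|+\|f_j\|^2,\qquad w_k'=\nu\|a_k\|+\|g_k\|^2,\qquad W=\sum_jw_j+\sum_kw_k'\le2\mathcal A(\Delta).$$
Let $\Delta_1$ keep the entries with $w_j\ge w_k'$, and let $\Delta_2=\Delta-\Delta_1$. Entries with $w_j=w_k'=0$ vanish.

For $\tau\in2^{\mathbb Z}$, set $I_\tau=\{j:\tau/2<w_j\le\tau\}$ and $J_\tau=\{k:w_k'>\tau\}$. We consider only scales with $I_\tau\ne\emptyset$. Let $G^\tau$ be the restriction of $\Delta/\tau$ to $I_\tau\times([m]\setminus J_\tau)$. These rectangles are disjoint and cover the support of $\Delta_1$.

The vectors $\nu b_j/\tau$, $\nu a_k/\tau$, $f_j/\sqrt\tau$ and $g_k/\sqrt\tau$ show that $G^\tau\in\mathcal G_{h_\tau}$ for an integer
$$h_\tau\le2\Lambda|I_\tau|+|J_\tau|+\sum_{k\notin J_\tau}\psi(w_k'/\tau).$$
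We have $\sum_\tau\tau|I_\tau|\le2\sum_jw_j$ and $\sum_\tau\tau|J_\tau|\le2\sum_kw_k'$. Column $k$ contributes to the last sum only when $w_k'\le\tau<w_k'/\gamma$, which holds for at most $\Lambda$ scales. Consequently $\sum_\tau\tau h_\tau\le4\Lambda W$.

By Cauchy–Schwarz, the arithmetic–geometric mean inequality and Lemma B.2,
$$\begin{aligned}
\nu\sum_j\|\mathrm{row}_j\Delta_1\|
&\le\sum_\tau\tau\nu\sqrt{|I_\tau|}\,\|G^\tau\|_F
\le\sum_\tau\tau\Big(\zeta|I_\tau|+\frac{\nu^2}{4\zeta}\|G^\tau\|_F^2\Big)\\
&\le2\zeta W+\frac{\rho\theta_0^2}\zeta W+\frac{C\nu^2\Lambda^2\log N}{\zeta p}W+\frac{18\nu^2}{\zeta p}\|\Pi_{\Phi_0}\Delta\|_1.
\end{aligned}$$
The second term is at most $\zeta W$ by the choice of $\theta_0$. So is the third, by (3), once $C_0$ is large. The transposed argument gives the same bound for the columns of $\Delta_2$. Add the two bounds, and use $8\zeta W\le\mathcal A(\Delta)/8$ and $36/\zeta=C_1$. ∎

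### B.3 Proof of Lemma A.2

Work on the events of Lemmas A.1 and B.3. Put $\Delta=\hat\Theta_0-\Theta_0$ and
$$a=\|(I-UU^\top)\Delta(I-VV^\top)\|_*,\qquad b=\lambda\|\Pi_{\Phi_0}\Delta\|_1.$$
Write $\mathcal A,\mathcal R$ for $\mathcal A(\Delta),\mathcal R(\Delta)$.

Let $\Delta_1+\Delta_2$ attain $\mathcal R$. The projection of $\Delta_1$ onto the tangent space at $\Theta_0$ is
$$(\Delta_1V)V^\top+UU^\top\Delta_1(I-VV^\top).$$
The rows of $\Delta_1V$ are no longer than those of $\Delta_1$. The second term has nuclear norm at most $\sum_j\|u_j\|\,\|\mathrm{row}_j\Delta_1\|$. Treating $\Delta_2$ symmetrically gives $\mathcal A\le2\mathcal R+a$. Together with Lemma B.3, this yields
$$\mathcal A\le\tfrac43a+\tfrac23b,\qquad\mathcal R\le\tfrac16a+\tfrac13b. \tag{8}$$

The rank-$r$ polar factor of $\Theta_0$ has rows and columns of norm at most $\nu$. Its inner product with $\Delta$ is therefore at most $\mathcal R$ in absolute value. The subgradient inequality for the nuclear norm gives
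$$\|\Theta_0+\Delta\|_*-\|\Theta_0\|_*\ge a-\mathcal R.$$

By (6),
$$|\Delta_{jk}|\le\nu\|b_j\|+\nu\|a_k\|+\tfrac12(\|f_j\|^2+\|g_k\|^2)\le\mathcal A. \tag{9}$$
Each row and column of the block has at most $s$ outliers. The first inequality in (9) thus bounds the sum of $|\Delta_{jk}|$ over the outliers by $s\mathcal A$.

On passing from $\Theta_0$ to $\hat\Theta_0$, the absolute residual of a clean entry grows by at least $|\Delta_{jk}|-2\eta$. That of an outlier falls by at most $|\Delta_{jk}|$. Using $\lambda s=1/8$ and (8),
$$\begin{aligned}
\eta\ge\mathcal L(\hat\Theta_0)-\mathcal L(\Theta_0)&\ge a+b-\mathcal R-\tfrac14\mathcal A-2\lambda m^2\eta\\
&\ge\tfrac12(a+b)-2\lambda m^2\eta\ \ge\ \tfrac38\mathcal A-2\lambda m^2\eta.
\end{aligned}$$
Since $\lambda\le1$ by (3), we get $\mathcal A\le8m^2\eta$. By (9), $\|\Delta\|_F\le m\mathcal A\le8m^3\eta$. ∎

### B.4 Proof of Lemma A.3

The best rank-$r$ approximation of $\hat\Theta_0$ is within $16m^3\eta$ of $\Theta_0$ in Frobenius norm. Apply (F3) to the transposes and include the rounding of $\hat V$. After rotating $V$, which does not affect Lemma A.1,
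$$\|\hat V-V\|_F\le32\sqrt2\,\kappa N^4\eta+N\eta\le\xi/2.$$

Set $X^*=\sqrt p\,\Theta^*_{[n],\mathcal J}V$. The rows of $\Theta^*_{[n],\mathcal J}$ lie in the span of $V$, so $\Theta^*_{[n],\mathcal J}=X^*V^\top/\sqrt p$. Hence $X^*$ has the same span as $U^*$, and
$$\sigma_r(X^*)\ge\sqrt{pm/(2d)}/\kappa\ge1/(\kappa\sqrt N).$$

The rows of $X^*$ have norm at most $\sqrt p\le1$. So a clean residual is at most $\eta+\xi/2\le\xi$. Replacing $V$ by $\hat V$ changes the row Gram matrices in Lemma A.1(3) by at most $2\xi/p\le1/4$. Finally $\|z_k\|^2\le4\nu^2/p$, so the outliers contribute at most $4s\nu^2/p=1/(8C_1)\le0.01$. ∎

## C PROOFS OF THE LEMMAS FOR THE FEDERATED STEP

### C.1 Proof of Lemma A.4

Give the proposals of phase $i$ independent uniform arrival times in an interval of length $K_i$, and concatenate the intervals. Label $k$ then arrives at rate $\|\bar Pz_k\|^2$. Since $P\preceq\bar P$, the acceptance probability is at most $1$, and $k$ is accepted at rate $\|Pz_k\|^2$.

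Thus Basis simulates, up to time $\sum_iK_i$, the Markov chain with transitions
$$P\longmapsto P-\frac{Pz_kz_k^\top P}{\|Pz_k\|^2}\qquad\text{at rate }\|Pz_k\|^2.$$
For the analysis, continue this chain until $P=0$. By (5),
$$\frac{d}{d\tau}\mathbb EP_\tau=-\mathbb E\Big[P_\tau\sum_{k\in\mathcal N}z_kz_k^\top P_\tau\Big]\preceq-\tfrac12\mathbb EP_\tau,\qquad\text{so}\qquad\mathbb EP_\tau\preceq e^{-\tau/2}I.$$

*Cost.* Phase $i+1$ starts no earlier than time $K_i$, and $\sum_k\|z_k\|^2\le3r/2$. The expected number of proposals is at most
$$\tfrac32r\Big(K_1+\sum_{i<q}K_{i+1}e^{-K_i/2}\Big)\le\tfrac32r\Big(16+\sum_{i<q}e^{-K_i/4}\Big)=O(r).$$

*Completeness.* The basis is incomplete with probability at most $\mathbb E\operatorname{tr}P_K\le re^{-K/2}\le0.01$.

*Outliers.* The expected number of accepted outliers is at most
$$\int_0^\infty\sum_{k\in\Gamma}z_k^\top(\mathbb EP_\tau)z_k\,d\tau\le2\sum_{k\in\Gamma}\|z_k\|^2\le0.02.$$

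*Conditioning.* Let $F_i$ be the pseudoinverse of the matrix of the first $i$ accepted rows, with $F_0$ empty. If the next row is $z^\top$, put $g=Pz/\|Pz\|^2$. Then $F_{i+1}=[F_i-gz^\top F_i,\ g]$. Since $g$ is orthogonal to the columns of $F_i$,
$$\|F_{i+1}\|_F^2=\|F_i\|_F^2+\frac{1+\|F_i^\top z\|^2}{\|Pz\|^2}.$$
The next label is $k$ with probability $\|Pz_k\|^2/\sum_l\|Pz_l\|^2$, and this denominator is at least $(r-i)/2$. So the conditional expected increment is at most $(2N+3\|F_i\|_F^2)/(r-i)$. It follows that
$$\mathbb E\big(N+\|F_r\|_F^2\big)\le N\prod_{l=1}^r\Big(1+\frac3l\Big)=N\binom{r+3}3\le4N^4.$$
By Markov's inequality, $\|F_r\|>20N^2$ has probability at most $0.01$.

The three failure probabilities sum to at most $0.04$. ∎

### C.2 Proof of Lemma A.5

The flag totals in the two steps of Test are Poisson, with means $\phi/T$ and $K\phi$.

*Part 1.* A clean residual at $\hat x$ is at most $\sqrt{3/2}\,\delta_{t-1}+\xi\le3\delta_{t-1}$, so it is not clipped. Each received value is therefore within $\xi+\omega_t/2\le\omega_t$ of $\langle z_k,x^*-\hat x\rangle$. Hence
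$$\|x-x^*\|\le20N^2\sqrt r\,\omega_t\le\frac{\delta_t}{10\sqrt N}.$$
It follows from (5) that no clean entry is a violator, so $\phi\le0.01$. By (F2), the rejection probability is at most $0.01/T+2^{-K/10}\le0.02/T$.

*Part 2.* If $\phi\le1/5$, the clean non-violators have Gram matrix at least $(1/2-1/5-0.01)I\succeq I/4$. Each of them satisfies
$$|\langle z_k,x-x^*\rangle|\le\frac{\delta_t}{4\sqrt N}+\xi\le\frac{\delta_t}{2\sqrt N}.$$
There are at most $N$ of them, so $\|x-x^*\|^2/4\le\delta_t^2/4$. If $\phi>1/5$, then (F2) bounds the acceptance probability by $e^{-K/40}\le N^{-10}$.

*Part 3.* The second step is reached with probability $e^{-\phi/T}$. So the expected number of flags is $\phi/T+K\phi e^{-\phi/T}$. This is at most $K$ when $\phi\le1/5$. In general, use $\phi\le3r/2$ and $\phi e^{-\phi/T}\le T$. ∎

### C.3 Proof of Lemma A.6

Stop the row at its first error. Initially $\|\hat x-x^*\|\le1=\delta_0$. By Lemma A.5(2), the bound $\|\hat x-x^*\|\le\delta_t$ holds after every installment $t$ completed without error.

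*One search.* Given the past, the trials of a search are independent. Each produces a good basis and is accepted with probability at least $0.96\cdot0.98\ge0.94$. So the expected number of trials is at most
$$K_1+\sum_{i<q}K_{i+1}(0.06)^{K_i}=O(1).$$
The search aborts with probability at most $(0.06)^K\le N^{-10}$. It stores a good basis with probability at least $0.94$, because its first trial has priority.

*Number of searches.* Let $Q\le T$ be the number of searches. Every search after the first follows a rejection with a stored basis. By Lemma A.5(1), good stored bases cause at most $T\cdot0.02/T$ rejections in expectation. Any other stored basis causes at most one, and the expected number of such bases is at most $0.06\,\mathbb EQ$. Thus
$$\mathbb EQ\le1.02+0.06\,\mathbb EQ,\qquad\text{so}\qquad\mathbb EQ\le2.$$
In expectation there are therefore $O(1)$ trials, and at most $T+C$ calls to Refine and Test. The error probability is at most $(T+C)N^{-10}\le CN^{-9}$.

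*Upload.* Basis labels cost $O(r\log N)$ bits in expectation.

A transmitted residual takes one of $O(N^3\delta^{-1/T})$ values. With their labels, the residuals cost in expectation at most
$$r(T+C)\big(T^{-1}\log_2(1/\delta)+C\log N\big).$$

A test with $\phi>1/5$ belongs to a trial, triggers a search, or is an error. So there are $O(1)$ such tests in expectation. By Lemma A.5(3), the expected number of flags is $O(r+T\log N)$. The number of flag messages is at most the number of flags, and is also at most $2L$ per test. Its expectation is therefore $O(T\bar r)$, and each message has $O(\log N)$ bits. Adding the three costs proves the lemma. ∎

## D PROOF OF THEOREM 2.3

**A family of incoherent subspaces.** Let the columns of $U_0\in\mathbb R^{n\times r}$ be the normalized indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. Its squared row norms are at most $2r/n$. Define $V_0\in\mathbb R^{d\times r}$ in the same way, and complete $U_0$ to an orthogonal matrix $[U_0,U_\perp]$.

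Let $\mathcal X$ be a maximal subset of the ball of radius $n^{-1/2}$ in $\mathbb R^{n-r}$ with pairwise distances greater than $4\epsilon$. Comparing volumes gives $|\mathcal X|\ge2^H$.

For a matrix $X$ with $r$ columns from $\mathcal X$, put $A_X=U_0+U_\perp X$ and $U_X=A_X(A_X^\top A_X)^{-1/2}$. Since $\|X\|\le\sqrt{r/n}$, the singular values of $A_X$ lie in $[1,\sqrt2]$. The squared row norms of $U_X$ are at most $(1+\sqrt2)^2r/n\le\rho/n$.

The matrix $R=U_\perp^\top-X'U_0^\top$ has norm at most $\sqrt2$. It satisfies $RA_{X'}=0$ and $RA_X=X-X'$. Therefore
$$\|X-X'\|_F\le\sqrt2\,\|(I-U_{X'}U_{X'}^\top)A_X\|_F\le2\,\mathrm{SD}(U_{X'},U_X).$$
Distinct members of the family are thus more than $2\epsilon$ apart. Any output succeeds for at most one of them.

**Part (a).** Draw $X$ uniformly and set $\Theta^*=U_XV_0^\top$. Given the coins available to the server, its output is a function of the uploaded string. There are fewer than $2^{b+1}$ strings of length at most $b$. So the probability of succeeding with at most $b$ bits is at most $2^{b+1-rH}$. Take $b=rH-u$, and choose an $X$ for which this probability is no larger than its average.

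**Part (b).** Let $h=\lceil d/\rho\rceil\le2d/\rho$, so that $rh\le d$. Consider any division of the columns into $r$ groups, each of size at least $h$. Draw $X$ uniformly, together with an independent uniform permutation $\pi$ of $[r]$. Set every column of $\Theta^*$ in group $i$ equal to column $\pi(i)$ of $A_X/\sqrt{2d}$.

The row space of $\Theta^*$ is spanned by the group indicators, so Assumption 1 holds. Its nonzero singular values lie in $[1/\sqrt{2\rho},1]$. Hence every such instance is admissible.

Because of $\pi$, the distribution of a node's data does not depend on the grouping. In one round, the expected length $c_k$ of node $k$'s message therefore does not depend on it either. If $\mathcal C$ is the worst-case expected upload, then $\sum_kc_k\le\mathcal C$.

Now choose group 1 to consist of the $h$ nodes with the smallest $c_k$. Divide the other nodes into $r-1$ groups of size at least $h$. The expected upload of group 1 is at most $2\mathcal C/\rho$. By Markov's inequality, with probability at least $1/2$ the protocol succeeds and group 1 sends at most $8\mathcal C/\rho$ bits.

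Condition on all coins, on $\Phi$ and $\pi$, and on every column of $X$ except column $\pi(1)$. The messages from outside group 1 are now fixed, while the remaining column is uniform on $\mathcal X$. Counting strings as in part (a) gives
$$\tfrac12\le2^{8\mathcal C/\rho+1-H}.$$
Hence $\mathcal C\ge\rho(H-2)/8$. ∎
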